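\documentclass{amsart}
\usepackage{amssymb}
\title{Unbounded Utilities and Algorithmic Probability Relative to the Halting Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Plo}{\underline{P}}
\newcommand{\Phi@}{}
\newcommand{\Pup}{\overline{P}}
\DeclareMathOperator*{\Av}{Av}
\begin{document}
\begin{titlepage}
\maketitle
\end{titlepage}

\section{Abstract}

An agent that combines an algorithmic probability distribution with an unbounded computable utility function has no finite expected utilities (de Blanc, 2007). It can still act by capping its utility function, and we ask how it bets as the cap is lifted. The prior is universal: it may be Solomonoff's, or the distribution on total computable functions that weights programs by their prefix complexity. The utility function is nonnegative, bounded below by an unbounded computable function, and bounded above by a computable function. The agent bets on outputs of the environment, and the prize is the capped utility of another output, which it has not seen.

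We show that in the limit the agent bets like Solomonoff induction \emph{with an oracle for the halting problem}. Its betting probabilities dominate the oracle prior, and their logarithms agree with those of the oracle prior up to a logarithmic error. For bets on a single output we determine exactly which computable error terms suffice: at probability $2^{-j}$, the error is bounded by $F(j)+O(1)$ iff $\sum_j 2^{-F(j)}$ converges.

It follows that, if the cap is lifted before the number of bets grows, the agent has bounded log-loss and makes boundedly many mistakes on every limit-computable sequence, such as the bits of Chaitin's $\Omega$. This holds even when its prior is certain that the environment is computable. Its loss is also bounded on some sequence that is not limit computable, but every sequence with bounded loss is $K$-trivial relative to the halting problem.

\section{Notation}

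We write $\Lambda$ for the empty string, $|x|$ for the length of $x$, and $X|n$ for the first $n$ terms of a sequence $X$. A natural number is identified with a string of length one. Logarithms are binary. The letters $c$ and $C$ denote positive constants, which may change from line to line but never depend on the string under discussion.

Let $\{\phi_e\}$ be a G\"odel numbering of the partial computable functions, and let $\{\Phi_e\}$ be one of the oracle programs. Let $0'$ be the halting problem, and $0'_r$ the part of it enumerated in $r$ steps. A sequence is \emph{limit computable} if it is computable from $0'$. Let $K^A$ be prefix complexity with oracle $A$, defined by one universal machine that is prefix-free for every oracle. We write $K$ when there is no oracle, and $K'$ for $K^{0'}$. A finite binary string $\sigma$ used as an oracle, as in $K^\sigma$ or $\Phi_e^\sigma$, means that only computations which take at most $|\sigma|$ steps and query only positions of $\sigma$ are counted.

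Let $T$ be a universal monotone machine, which reads fair coin flips and prints natural numbers. Universality means that for every other such machine there is a string of flips after which $T$ reads and prints as that machine does. For $z\in\N^*$, let $M(z)$ be the probability that the output of $T$ begins with $z$. This is Solomonoff's prior (Solomonoff, 1964). Let $M'$ be defined in the same way by a universal machine with oracle $0'$.

The environment is a function $h:\N\to\N$. The agent's prior is a function $P:\N^*\to[0,1]$ with $P(z)\ge\sum_a P(za)$, where $P(z)$ is the probability that the sequence $h(0),h(1),\dots$ begins with $z$. We assume throughout that
\begin{equation}\label{prior}
c\sum\{2^{-K(e)} : \phi_e \text{ is total and begins with } z\}\ \le\ P(z)\ \le\ C\,M(z).
\end{equation}
Since $M$ dominates every lower semicomputable semimeasure, this holds for $P=M$. For the same reason it holds for the distribution on total computable functions with $p(f)$ proportional to $\sum_{\phi_e=f}2^{-K(e)}$, which is one of the priors of de Blanc (2007).

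The utility function is $U:\N\to\mathbb{R}$. We assume throughout that there are computable functions $\bar U,V:\N\to\mathbb{Q}$, with $\bar U$ unbounded, such that
\begin{equation}\label{util}
0\le\bar U\le U\le V.
\end{equation}
Every unbounded computable $U\ge0$ qualifies. The \emph{caps} are bounded, continuous, nondecreasing functions $\psi_N:[0,\infty)\to[0,\infty)$ such that $\psi_N(0)=0$ and $\psi_N(u)\to u$ for each $u$ as $N\to\infty$. The basic example is $\psi_N(u)=\min(u,N)$.

Input $0$ determines the prize, and the agent bets on the outputs $h(1),h(2),\dots$. For $x\in\N^*$ let
\[
W_N(x)=\sum_{y\in\N}P(yx)\,\psi_N(U(y)),\qquad P_N(x)=\frac{W_N(x)}{W_N(\Lambda)}.
\]
Thus $W_N(\Lambda)$ is the capped expected utility of input $0$, and $P_N(x)$ is the share of it that comes from hypotheses predicting $x$. A ticket that pays the prize if $x$ occurs is worth as much to the agent as a ticket that pays the prize with known chance $P_N(x)$. So we call $P_N$ the agent's \emph{betting probabilities}. They satisfy $P_N(\Lambda)=1$ and $P_N(x)\ge\sum_aP_N(xa)$. Our subject is
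\[
\Plo(x)=\liminf_{N\to\infty}P_N(x),\qquad \Pup(x)=\limsup_{N\to\infty}P_N(x).
\]
The cumulative log-loss on $x$ is $-\log P_N(x)$. We say that the agent \emph{learns} $X\in\N^\N$ if $\inf_n\Plo(X|n)>0$.

Let $p_0,p_1,\dots$ be a computable list, without repetition, of the strings of flips that $T$ can have read at the moment when it prints its first number. Let $y_r$ be the number printed after $p_r$, and put
\[
\delta_r=2^{-|p_r|},\qquad \Omega_s=\sum_{r<s}\delta_r,\qquad \Omega=\lim_s\Omega_s,\qquad \tau_s=\Omega-\Omega_s.
\]
Then $\Omega$ is the halting probability of a universal prefix machine. We identify it with its binary expansion. Let $\mu_r(x)$ be the probability, given that the flips begin with $p_r$, that the output after $y_r$ begins with $x$. These numbers are uniformly lower semicomputable, and
\begin{equation}\label{split}
M(yx)=\sum_{r:\,y_r=y}\delta_r\mu_r(x),\qquad \sum_{|x|=n}\mu_r(x)\le1\quad\text{for each }n.
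\end{equation}

We use four known facts. For the first two see (Chaitin, 1975) and (Li and Vit\'anyi, 2008).
\begin{enumerate}
\item[(F1)] A nonnegative lower semicomputable function on finite objects that has a finite sum is $O(2^{-K})$. If it is lower semicomputable relative to $0'$, it is $O(2^{-K'})$.
\item[(F2)] $\Omega$ is Turing equivalent to $0'$ and is Martin-L\"of random. Hence every lower semicomputable function $[0,1]\to[0,\infty]$ with a finite integral is finite at $\Omega$.
\item[(F3)] Every computable nondecreasing function on $[0,1]$ is differentiable at every Martin-L\"of random point (Brattka, Miller and Nies, 2016).
\item[(F4)] If a computable nondecreasing sequence of rationals $\alpha_s$ converges to $\alpha$, then $\partial\alpha=\lim_s(\alpha-\alpha_s)/\tau_s$ exists, is finite, and depends only on $\alpha$ (Barmpalias and Lewis-Pye, 2017; Miller, 2017).
\end{enumerate}

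\section{Proof of the Lower Bound}

Because the expected utility diverges, the betting probabilities are controlled by the hypotheses that promise the largest prizes. Those hypotheses appear late in the list $p_0,p_1,\dots$. The first lemma makes this precise in terms of the tail averages
\[
\Av_{r\ge s}a_r=\frac1{\tau_s}\sum_{r\ge s}\delta_ra_r .
\]

\begin{lemma}\label{tails}
\emph{(a)} For all $x\in\N^*$,
\[
\Pup(x)\le C\limsup_{s\to\infty}\Av_{r\ge s}\mu_r(x).
\]
\emph{(b)} Let $\rho_r(w)\ge0$ be lower semicomputable uniformly in $r\in\N$ and $w\in\N^*$, with $\sum_w\rho_r(w)\le1$. Let $\rho_r[x]$ be the sum of $\rho_r(w)$ over all $w$ that begin with $x$. Then there is $c>0$, depending on $\rho$, such that for all $x\in\N^*$,
\[
\Plo(x)\ge c\liminf_{s\to\infty}\Av_{r\ge s}\rho_r[x].
\]
\end{lemma}

\begin{proof}
For real $t\ge0$ let $Q_t(x)=\sum_{y:\,U(y)>t}P(yx)$. We first bound this quantity.

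Let $v_r=\max_{i\le r}V(y_i)$. This sequence is computable and nondecreasing. It is unbounded, because every number occurs among the $y_i$. Let $s(t)$ be the least $r$ with $v_r>t$, so that $s(t)\to\infty$ as $t\to\infty$. If $U(y_r)>t$ then $r\ge s(t)$. So equations \ref{prior} and \ref{split} give
\begin{equation}\label{qup}
Q_t(x)\le C\sum_{r\ge s(t)}\delta_r\mu_r(x).
\end{equation}

Let $z_r$ be the least number with $\bar U(z_r)>v_r$. Choose a computable injection $e(r,w)$ such that $\phi_{e(r,w)}$ is the total function whose sequence of values is $z_rw000\cdots$. Since $\sum_{r,w}\delta_r\rho_r(w)\le1$, (F1) gives $2^{-K(e(r,w))}\ge c\,\delta_r\rho_r(w)$. If $r\ge s(t)$ then $U(z_r)>t$. So equation \ref{prior} gives
\begin{equation}\label{qlow}
Q_t(x)\ge c\sum_{r\ge s(t)}\delta_r\rho_r[x].
\end{equation}

Apply these two bounds with $x=\Lambda$, and with each $\rho_r$ replaced by the unit mass on $\Lambda$. We get
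\begin{equation}\label{qtotal}
c\,\tau_{s(t)}\le Q_t(\Lambda)\le C\,\tau_{s(t)}.
\end{equation}
Dividing equations \ref{qup} and \ref{qlow} by $Q_t(\Lambda)$ proves the claimed bounds for the upper and lower limits of $Q_t(x)/Q_t(\Lambda)$ as $t\to\infty$. It remains to transfer them to $P_N(x)$.

The series $\sum_yP(y)U(y)$ diverges. This is de Blanc's theorem, and under our assumptions it has a short proof. Let $a_i$ be the least number with $\bar U(a_i)>i^3$. The constant function $a_i$ has an index of complexity at most $2\log i+O(1)$, so $P(a_i)U(a_i)\ge ci$. By Fatou's lemma, $W_N(\Lambda)\to\infty$.

Now $W_N(x)=\int_0^\infty Q_t(x)\,d\psi_N(t)$ and $Q_t\le1$. Suppose that $0\le a\le Q_t(x)/Q_t(\Lambda)\le b$ for all $t\ge t_0$. Then
\[
a\bigl(W_N(\Lambda)-\psi_N(t_0)\bigr)\le W_N(x)\le b\,W_N(\Lambda)+\psi_N(t_0).
\]
Since $\psi_N(t_0)\to t_0$, it follows that $a\le\Plo(x)\le\Pup(x)\le b$.
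\end{proof}

A hypothesis that names an enormous prize can also use the size of the prize as a time bound, at almost no further cost in complexity. This is where the oracle comes from.

\begin{theorem}\label{lower}
There is $c>0$ such that $\Plo(x)\ge c\,M'(x)$ for all $x\in\N^*$.
\end{theorem}

\begin{proof}
Run the machine that defines $M'$ for $r$ steps, with the oracle $0'_r$ in place of $0'$. Let $\rho_r(w)$ be the probability that it has printed exactly $w$. This is computable.

Suppose that, on some sequence of flips, the output with oracle $0'$ begins with $x$. Printing $x$ takes finitely many steps and oracle queries, so on the same flips the $r$-step run also prints $x$ for all large $r$. Fatou's lemma gives $\liminf_r\rho_r[x]\ge M'(x)$. The tail averages of $\rho_r[x]$ satisfy the same inequality, and Lemma \ref{tails}(b) finishes the proof.
\end{proof}

Suppose that the agent has seen $x$ and must guess the next output, receiving the prize if it is right and nothing otherwise. It maximizes the capped expected utility of this bet by guessing an $a$ that maximizes $P_N(xa)$. For a limit-computable sequence $X$, let $K'(X)$ be the least $K'(e)$ with $\Phi_e^{0'}=X$.

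\begin{corollary}\label{mistakes}
The agent learns every limit-computable sequence $X$. For every $n$, and for all $N$ that are large enough depending on $X$ and $n$, it guesses at most $K'(X)+O(1)$ of the first $n$ terms of $X$ wrongly. The constant does not depend on $X$ or $n$.
\end{corollary}

\begin{proof}
We have $M'(X|n)\ge c\,2^{-K'(X)}$. By Theorem \ref{lower} the same bound, with a smaller constant, holds for $\Plo(X|n)$, and for $P_N(X|n)$ when $N$ is large. The numbers $P_N(X|i)$ start at $1$ and do not increase with $i$. A wrong guess after $X|i$ implies $P_N(X|(i+1))\le P_N(X|i)/2$. So the number of wrong guesses is at most $-\log P_N(X|n)$.
\end{proof}

For example, the agent learns the bits of $\Omega$. Its prior probability for the first $n$ of them is only $\sum_yP(y(\Omega|n))=O(2^{-n})$, because $\Omega$ is random.

\section{Proof of the Upper Bound}

We now show that the agent gains little beyond the oracle. The tail averages of Lemma \ref{tails} are averages over intervals of the real line that end at $\Omega$. A maximal inequality limits how many such averages can be large at a typical point, and $\Omega$ is typical enough.

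\begin{theorem}\label{upper}
For all $x\in\N^*$ and $j\in\N$,
\[
\Pup(x)\ge2^{-j}\quad\text{implies}\quad K'(x)\le j+K'(j,|x|)+O(1).
\]
The constant does not depend on $x$ or $j$.
\end{theorem}

\begin{proof}
By Lemma \ref{tails}(a) there is a rational $\gamma>0$ such that
\begin{equation}\label{gamma}
\Pup(x)\ge2^{-j}\quad\text{implies}\quad\limsup_{s\to\infty}\Av_{r\ge s}\mu_r(x)>\gamma2^{-j}.
\end{equation}

Let $K'_r(z)$ be the least length of a program that outputs $z$ within $r$ steps with oracle $0'_r$, or $\infty$ if there is none. This is computable, and $\sum_z2^{-K'_r(z)}\le1$. For each $z$ we have $K'_r(z)\le K'(z)$ for all large $r$.

For $x\in\N^*$ and $j,k\in\N$, define a function on $\mathbb{R}$ by
\[
f_{x,j,k}(\omega)=\begin{cases}\mu_r(x)&\text{if }\omega\in[\Omega_r,\Omega_{r+1})\text{ and }K'_r(j,|x|)\le k,\\ 0&\text{if there is no such }r.\end{cases}
\]
For $\omega\in[\Omega_r,\Omega_{r+1})$, equation \ref{split} gives
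\begin{equation}\label{budget}
\sum_{x,j,k}2^{-k}f_{x,j,k}(\omega)=\sum_{j,n}\ \sum_{k\ge K'_r(j,n)}2^{-k}\sum_{|x|=n}\mu_r(x)\le2.
\end{equation}
Outside $[0,\Omega)$ the sum is zero.

Let $G_{x,j,k}$ be the union of the bounded open intervals $I$ with rational endpoints such that
\[
\int_If_{x,j,k}>\gamma2^{-j}|I|.
\]
The integral is uniformly lower semicomputable, so these intervals can be enumerated uniformly in $x,j,k$. A compact subset of $G_{x,j,k}$ is covered by finitely many of them, and in a minimal such cover no point lies in more than two. Summing the defining inequality over the cover shows that the Lebesgue measure of $G_{x,j,k}$ satisfies
\begin{equation}\label{maximal}
|G_{x,j,k}|\le\frac{2^{j+1}}{\gamma}\int f_{x,j,k}.
\end{equation}
This is the Hardy--Littlewood maximal inequality.

Put $g_x=\sum_{j,k}2^{-j-k}\mathbf{1}_{G_{x,j,k}}$. The function $\sum_xg_x$ is lower semicomputable, and by equations \ref{budget} and \ref{maximal} its integral is at most $4/\gamma$. By (F2), $\sum_xg_x(\Omega)<\infty$. Since $0'$ computes $\Omega$, the map $x\mapsto g_x(\Omega)$ is lower semicomputable relative to $0'$. So (F1) gives
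\begin{equation}\label{coded}
g_x(\Omega)\le C\,2^{-K'(x)}.
\end{equation}

Finally, suppose that $\Pup(x)\ge2^{-j}$, and let $k=K'(j,|x|)$. For all large $r$, the function $f_{x,j,k}$ equals $\mu_r(x)$ on $[\Omega_r,\Omega_{r+1})$. By equation \ref{gamma}, its average over $[\Omega_s,\Omega]$ exceeds $\gamma2^{-j}$ for some $s$. The same is then true of a slightly larger open interval with rational endpoints, so $\Omega\in G_{x,j,k}$. Hence $g_x(\Omega)\ge2^{-j-k}$, and equation \ref{coded} gives the result.
\end{proof}

\begin{corollary}\label{main}
Let $x\in\N^*$ and $\kappa=-\log M'(x)$. Both $-\log\Plo(x)$ and $-\log\Pup(x)$ lie between
\[
\kappa-O\bigl(\log(2+\kappa+|x|)\bigr)\qquad\text{and}\qquad\kappa+O(1).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{lower}. Let $j=\lceil-\log\Pup(x)\rceil$, so that $j\le\kappa+O(1)$. Since $M'(x)\ge c\,2^{-K'(x)}$, Theorem \ref{upper} gives $\kappa\le j+K'(j,|x|)+O(1)$. Finally, $K'(j,n)=O(\log(2+j+n))$.
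\end{proof}

\begin{corollary}\label{trivial}
If $\inf_n\Pup(X|n)>0$, and in particular if the agent learns $X$, then $K'(X|n)\le K'(n)+O(1)$. That is, $X$ is $K$-trivial relative to $0'$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{upper} with the same $j$ for all $n$.
\end{proof}

\section{Proof That the Error Term Is Sharp}

One might expect the error term in Theorem \ref{upper} to be an artifact of the proof. It is not. To see this we need a second source of lower bounds, which uses the bits of $\Omega$ as coin flips as well as for their information about $0'$.

A \emph{martingale of measures} is a family of probability measures $q_\sigma$ on $\N^\N$, indexed by binary strings, such that $q_\sigma=(q_{\sigma0}+q_{\sigma1})/2$. We write $q_\sigma(x)$ for the measure of the sequences that begin with $x$. The family is \emph{computable} if these numbers are uniformly computable.

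\begin{lemma}\label{mart}
Let $q$ be a computable martingale of measures. Then $q_\infty(x)=\lim_nq_{\Omega|n}(x)$ exists, and there is $c>0$, depending on $q$, such that $\Plo(x)\ge c\,q_\infty(x)$ for all $x\in\N^*$.
\end{lemma}

\begin{proof}
Define $H_x$ on the dyadic rationals of $[0,1]$ by letting $H_x(0)=0$ and letting its slope across the dyadic interval named by $\sigma$ be $q_\sigma(x)$. The martingale identity makes this consistent. The function is nondecreasing and $1$-Lipschitz, so it extends to a computable nondecreasing function on $[0,1]$. By (F3) it is differentiable at $\Omega$. Its slopes across closed intervals that contain $\Omega$ and shrink to it converge to the derivative. Therefore
\[
\lim_nq_{\Omega|n}(x)=H_x'(\Omega)=\lim_s\frac{H_x(\Omega)-H_x(\Omega_s)}{\tau_s}.
\]

Let $\bar q_r(x)=(H_x(\Omega_{r+1})-H_x(\Omega_r))/\delta_r$. The endpoints are dyadic, so $\bar q_r$ is a finite average of the measures $q_\sigma$, and it is computable uniformly in $r$. Put $\rho_r(w)=\bar q_r(w)$ if $|w|=r$, and $\rho_r(w)=0$ otherwise. Then $\rho_r[x]=\bar q_r(x)$ for $r\ge|x|$. So for $s\ge|x|$,
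\[
\Av_{r\ge s}\rho_r[x]=\frac{H_x(\Omega)-H_x(\Omega_s)}{\tau_s}.
\]
Now apply Lemma \ref{tails}(b).
\end{proof}

\begin{theorem}\label{sharp}
Let $F:\N\to\N$ be computable.

\emph{(a)} If $\sum_j2^{-F(j)}<\infty$, there is $b$ such that for all $x,j\in\N$, $\Pup(x)\ge2^{-j}$ implies $K'(x)\le j+F(j)+b$.

\emph{(b)} If $\sum_j2^{-F(j)}=\infty$, then for every $b$ there are $x,j\in\N$ with $\Plo(x)\ge2^{-j}$ and $K'(x)>j+F(j)+b$.
\end{theorem}

\begin{proof}
In case (a), (F1) gives $K'(j,1)\le F(j)+O(1)$, and Theorem \ref{upper} applies.

For (b), we spread a fixed weight over a set of candidates. Whenever all of them have received short descriptions, we flip a coin and move all the weight to one half of the set. The supply of short descriptions will run out before the candidates do.

For each $i\ge1$, compute a number $L_i$ such that
\begin{equation}\label{levels}
\sum_{\ell=1}^{L_i}2^{-F(2i+\ell)}>2^{3i+1}.
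\end{equation}
Let $\langle i,u\rangle$ be a computable injective coding by natural numbers of the pairs with $u\in\{0,1\}^{L_i}$. We define binary strings $v_i(\sigma)$ by recursion, starting with $v_i(\Lambda)=\Lambda$. The \emph{level} at $\sigma$ is $\ell=L_i-|v_i(\sigma)|$. The \emph{candidates} at $\sigma$ are the $2^\ell$ numbers $\langle i,u\rangle$ such that $u$ begins with $v_i(\sigma)$. If $\ell\ge1$ and every candidate $x$ satisfies
\begin{equation}\label{cheap}
K^\sigma(x)\le3i+\ell+F(2i+\ell),
\end{equation}
put $v_i(\sigma a)=v_i(\sigma)a$ for $a=0,1$. Otherwise put $v_i(\sigma a)=v_i(\sigma)$.

Let $q^i_\sigma$ be the uniform distribution on the sequences $x000\cdots$, where $x$ is a candidate at $\sigma$. In both cases of the recursion, $q^i_\sigma=(q^i_{\sigma0}+q^i_{\sigma1})/2$. So $q_\sigma=\sum_{i\ge1}2^{-i}q^i_\sigma$ is a computable martingale of measures.

Fix $i$, and follow the recursion along $\Omega$. When the level falls from $\ell$ to $\ell-1$, we discard $2^{\ell-1}$ candidates. By equation \ref{cheap}, they contribute at least $2^{-3i-1-F(2i+\ell)}$ to the sum $\sum_x2^{-K^\Omega(x)}$, which is at most $1$. Different levels discard disjoint sets, so equation \ref{levels} shows that the level never reaches $0$.

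Let $\ell\ge1$ be the final level. One of the final candidates, say $x_i$, must have $K^\Omega(x_i)>3i+\ell+F(2i+\ell)$, since otherwise the level would fall again. Put $j_i=2i+\ell$. Since $\Omega$ computes $0'$, we have $K^\Omega\le K'+O(1)$, and so
\[
K'(x_i)\ge j_i+F(j_i)+i-O(1).
\]
On the other hand, $q_\infty(x_i)=2^{-i-\ell}$. By Lemma \ref{mart}, $\Plo(x_i)\ge c\,2^i2^{-j_i}$, where $c$ does not depend on $i$. Taking $i$ large proves (b).
\end{proof}

For instance, the error term $\log j+2\log\log j$ suffices and $\log j+\log\log j$ does not. Taking $F=0$ shows that $\Plo/M'$ is unbounded.

The oracle prior $M'$ has bounded loss on exactly the limit-computable sequences. The agent's advantage over $M'$ is enough to take it outside this class.

\begin{theorem}\label{beyond}
The agent learns a binary sequence that is not limit computable.
\end{theorem}

\begin{proof}
We diagonalize against each $\Phi_e^\Omega$ by repeated trials, each with a small chance of success. Fix a computable function $d:\N\to\N$ that takes every value infinitely often, and say that position $n$ \emph{belongs to} $d(n)$. We define numbers $\pi_\sigma(n)\in[0,1]$ for $n<|\sigma|$ by recursion. Let $|\sigma|=t$, let $e=d(t)$, and let $a\in\{0,1\}$.
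\begin{enumerate}
\item[(i)] For $n<t$, put $\pi_{\sigma a}(n)=2a\,\pi_\sigma(n)$ if $n$ belongs to $e$, $0<\pi_\sigma(n)<1$, and $\Phi_e^\sigma(n)$ halts with output $0$. Otherwise put $\pi_{\sigma a}(n)=\pi_\sigma(n)$.
\item[(ii)] Put $\pi_{\sigma a}(t)=2^{-e-2}$ if $\pi_\sigma(n)=0$ for every $n<t$ that belongs to $e$. Otherwise put $\pi_{\sigma a}(t)=0$.
\end{enumerate}
In the first case of (ii) we say that a \emph{trial} of $e$ begins at position $t$. It \emph{succeeds} if the value there later becomes $1$, and \emph{fails} if it becomes $0$. By induction, at most one position belonging to $e$ has a nonzero value at any time. So each step changes at most one old value, and $\pi_\sigma(n)$ is the average of $\pi_{\sigma0}(n)$ and $\pi_{\sigma1}(n)$.

For a binary string $x=x_0\cdots x_{m-1}$ with $m\le|\sigma|$, let
\[
q_\sigma(x)=\prod_{n:\,x_n=1}\pi_\sigma(n)\prod_{n:\,x_n=0}(1-\pi_\sigma(n)).
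\]
At most one factor changes in a step, so $q_\sigma(x)=(q_{\sigma0}(x)+q_{\sigma1}(x))/2$. For $m>|\sigma|$, let $q_\sigma(x)$ be the average of $q_{\sigma'}(x)$ over the extensions $\sigma'$ of $\sigma$ of length $m$. Give nonbinary strings the value $0$. The identity $q_\sigma(x)=q_\sigma(x0)+q_\sigma(x1)$ holds when $|\sigma|>|x|$, and hence for all $\sigma$ by averaging. So $q$ is a computable martingale of measures.

Follow the recursion along $\Omega$. Once rule (i) has changed the value of a trial of $e$, it changes it at every later step with $d(t)=e$, until the trial succeeds or fails. So the value at a position $n$ belonging to $e$ settles on some $\pi(n)\in\{0,2^{-e-2},1\}$. Let $X(n)=1$ if $\pi(n)=1$, and $X(n)=0$ otherwise. Each $e$ has at most one position with $\pi(n)\ne0$, so for every $m$,
\[
q_\infty(X|m)\ge\prod_{e\ge0}(1-2^{-e-2})\ge\frac12 .
\]
By Lemma \ref{mart}, the agent learns $X$.

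Suppose that $X$ is limit computable. By (F2), $X=\Phi_e^\Omega$ for some $e$. No trial of $e$ succeeds, since at its position we would have $\Phi^\Omega_e(n)=0$ and $X(n)=1$. No trial of $e$ keeps its initial value forever, since then $\Phi_e^\Omega(n)=X(n)=0$ and rule (i) would eventually apply. So every trial of $e$ fails, and by rule (ii) there are infinitely many.

Let $E_k$ be the set of binary sequences along which the first $k$ trials of $e$ all begin and fail. These sets are uniformly effectively open. Along a uniformly random sequence, a trial reads at most $e+2$ fresh bits, and it fails only if one of them is $0$. Given the bits up to its beginning, it therefore fails with probability at most $1-2^{-e-2}$. So $E_k$ has measure at most $(1-2^{-e-2})^k$. But $\Omega$ lies in every $E_k$, which contradicts its Martin-L\"of randomness.
\end{proof}

\section{Proof of Invariance for a Single Output}

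For bets on one output, the limit can be named up to a constant factor, without reference to the agent. For $x\in\N$ let
\[
D(x)=\lim_{s\to\infty}\frac1{\tau_s}\sum_{r\ge s,\ y_r=x}\delta_r .
\]
By (F4) this limit exists and equals $\partial(M(x))$. It is the limiting probability that a random program outputs $x$, given that it halts very late.

\begin{theorem}\label{slow}
For all $x\in\N$, $\ c\,D(x)\le\Plo(x)\le\Pup(x)\le C\,D(x)$.
\end{theorem}

\begin{proof}
The first inequality is Lemma \ref{tails}(b), with $\rho_r$ the unit mass on $y_r$.

For the last, let $\alpha=\sum_r\delta_r\mu_r(x)$, the probability that the second number printed by $T$ is $x$. Let $\mu_{r,s}(x)$ be computable nonnegative rationals that increase to $\mu_r(x)$, and let $\alpha_s=\sum_{r<s}\delta_r\mu_{r,s}(x)$. Then $\alpha_s$ increases to $\alpha$, and $\alpha-\alpha_s\ge\sum_{r\ge s}\delta_r\mu_r(x)$. By Lemma \ref{tails}(a), $\Pup(x)\le C\,\partial\alpha$.

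There is a string of flips $\theta$ after which $T$ simulates itself with the first printed number deleted. Hence $M(x)=2^{-|\theta|}\alpha+\beta$, where $\beta$ is the probability that the flips do not begin with $\theta$ and the first number printed is $x$. The number $\beta$ is lower semicomputable. Adding the approximations and using (F4), we get
\[
D(x)=2^{-|\theta|}\partial\alpha+\partial\beta\ge2^{-|\theta|}\partial\alpha .
\]
The string $\theta$ does not depend on $x$, so the proof is complete.
\end{proof}

Together with Theorems \ref{lower}--\ref{sharp}, this gives a statement about programs alone:
\[
K'(x)-O\bigl(\log(2+K'(x))\bigr)\le-\log D(x)\le K'(x)+O(1),
\]
and the error on the left cannot be replaced by a constant.

\section{Remarks}

The worry that a universal prior lets tiny chances of vast prizes govern every decision is known as Pascal's mugging (Yudkowsky, 2007; Bostrom, 2009). De Blanc (2007, 2009) proved that the expected utilities diverge, and suggested bounding the utility function. Comparing gambles through their truncations is an established response to divergence (Goodsell, 2024). It is also well known that a prize of uncertain value distorts betting probabilities (Schervish, Seidenfeld and Kadane, 1990). Our results identify the distortion. Under assumptions \ref{prior} and \ref{util}, \emph{lifting the cap on the prize has the effect of giving the prior a halting oracle, up to a logarithmic error.}

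The closest earlier results concern limit complexities (Muchnik, 1987; Vereshchagin, 2002; Bienvenu, Muchnik, Shen and Vereshchagin, 2012). They show that the lower limit of a uniformly lower semicomputable sequence of discrete semimeasures is $O(2^{-K'})$, and that this bound is attained. The replacement of $0'$ by $0'_r$ in Theorem \ref{lower} is their device. Their upper bound does not apply to $P_N$, whose normalizing factor is not computable, and Theorem \ref{sharp} shows that its conclusion is false here. The existence of $D$ is a case of the theorem of Barmpalias and Lewis-Pye; what we add is its size. Andreev and Shen (2025) reprove their theorem by evaluating an integral test at $\Omega$, as we do in Theorem \ref{upper} with a different test. The trials in Theorem \ref{beyond} are in the spirit of the ``fireworks'' constructions (Rumyantsev and Shen, 2014).

The order of the limits matters. With a fixed cap, $P_N$ is bounded by a multiple of a lower semicomputable semimeasure, so its loss is bounded only on computable sequences. For $\psi_N(u)=\min(u,N)$, equation \ref{qtotal} gives $W_N(\Lambda)\ge cN\tau_{s(N)}$, and hence $P_N(\Omega|n)=O(2^{-n}/\tau_{s(N)})$. So to keep the loss on $n$ bits of $\Omega$ bounded, the cap must be large enough that $\Omega_{s(N)}$ is within $O(2^{-n})$ of $\Omega$. Like the Busy Beaver numbers, such caps outgrow every computable function.

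Our assumptions are stronger than de Blanc's. He needs only some computable lower bound on the prior, while we need universal weights. We also take the prize to be nonnegative and computably bounded above. Theorem \ref{sharp} settles the error term for a single output, but we have not shown that the dependence on $|x|$ in Corollary \ref{main} is needed. Finally, the learned sequences properly include the limit-computable ones and are all $K$-trivial relative to $0'$. We leave their exact characterization open.

\end{document}
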